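# Generic Hölder sensitivity with sharp exponents for monotone weak vector variational inequalities on compact convex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weak vector variational inequalities with $m$ monotone criteria on a compact convex subset of $\mathbb R^n$, ordered by $\mathbb R^m_+$. The operators are continuous, or set-valued with convex values and compact graphs. No differentiability, coerciveness or strict monotonicity is assumed. We prove that, after almost any constant matrix is added to the operator, the whole solution set is Hölder stable in the Hausdorff distance. Every exponent below $1/m$ is admissible for continuous perturbations of the operator, and every exponent below $1/(m+1)$ for convex perturbations of the feasible set. The set-valued gap function gives a global error bound with every exponent below $1/(m+1)$. For $n>m\ge2$, none of these three thresholds can be raised, even for linear criteria.

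**Keywords:** Weak vector variational inequality, Gap function, Hölder stability, Error bound, Monotone operator

**2020 MSC:** 49K40, 90C29, 90C31, 47H05.

## 1. Introduction

Vector variational inequalities go back to Giannessi [8]. The monotone ones contain the optimality conditions of convex multiobjective programs, as well as equilibrium problems that have no potential. Their sensitivity theory has two basic tasks: to estimate how far the solution set moves when the data change, and to estimate how far a point with a small gap lies from that set.

One line of work differentiates the set-valued gap function of Chen, Goh and Yang [2]. Li, Yan and Chen [13] did so under a coerciveness condition, which cannot hold when there are more variables than criteria. Meng and Li [14] replaced coerciveness by a $\Phi$-contingent cone for Minty problems. Sun, Chai, Guo and Zeng [20] treated compact feasible sets and Hadamard directionally differentiable operators, and obtained an outer estimate for the contingent derivative of the gap function under a derivability hypothesis. These results describe the gap function to first order, but they do not bound distances to the solution set.

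A second line of work studies the solution set directly. Lee, Kim, Lee and Yen [11] proved Hölder stability for strongly monotone Lipschitz problems. Cheng and Zhu [3] obtained lower semicontinuity, and Sun and Chai [19] obtained error bounds, under hypotheses of strict or strong monotonicity type. Recent criteria for semicontinuity and error bounds in vector optimization appear in [10, 17]. Generic results are available for smooth strongly convex programs [9] and for scalar semialgebraic problems [12]. For one criterion, Mignot's theorem [15] gives a pointwise Lipschitz estimate at almost every constant perturbation of a monotone operator. For several criteria and an arbitrary convex feasible set, we know of no published almost-everywhere rate, even when the criteria are linear.

Starting from [20], we determine these rates. Let $F$ have $m$ monotone components and let $K\subset\mathbb R^n$ be compact and convex, as in assumption (A) below. Let $\alpha<1/m$ and $\beta<1/(m+1)$ be positive. For almost every matrix $Q$ we prove that
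$$d_H\big(\operatorname{Sol}(F+Q+H,K'),\operatorname{Sol}(F+Q,K)\big)\le L\big(\|H\|_\infty^{\alpha}+d_H(K',K)^{\beta}\big),$$
$$\operatorname{dist}\big(x,\operatorname{Sol}(F+Q,K)\big)\le L\operatorname{dist}\big(0,W_Q(x)\big)^{\beta}\qquad(x\in K).$$
Here $W_Q$ is the gap function, $K'$ is any nonempty compact convex set in the domain of $F$, and $H$ is any continuous perturbation, monotone or not. The thresholds do not depend on $n$, and they are optimal for $n>m\ge2$. We do not decide the endpoint exponents.

We show that instability forces two distant approximate solutions with the same weights, whose difference is nearly annihilated by the operator. Coerciveness would exclude such a pair. We prove instead that such pairs occur for few $Q$. For a constant operator, the exact version of this configuration is a segment that projects to one boundary point of a shadow of $K$. Such projections form a null set by the theorems of Ewald, Larman and Rogers [5] and Zalgaller [22]. Our covering lemma adapts the cap covering idea of [5] to several monotone operators without potentials. We also use Minty's coordinates [16], Fitzpatrick's function [6], Fukushima's regularization [7] and Yomdin's method for near-critical values [21].

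Section 2 collects definitions and two geometric lemmas. Section 3 estimates the measure of the degenerate perturbations. Section 4 proves the sensitivity theorems and their sharpness.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball, $\operatorname{vol}$ for outer Lebesgue measure and $d_H$ for the Hausdorff distance. Let $C=\mathbb R^m_+$ and $\Delta=\{\xi\in C:\sum_i\xi_i=1\}$. A matrix $A\in\mathbb R^{m\times n}$ has rows $A_i$ and norm $\|A\|=\max_i|A_i|$, and $A^\top\xi=\sum_i\xi_iA_i$. The following assumption is in force throughout.

**(A)** The sets $K\subseteq K_0\subset\mathbb R^n$ are nonempty, compact and convex. Each $F_i:K_0\rightrightarrows\mathbb R^n$, $1\le i\le m$, has nonempty convex values and a compact graph, and is monotone: $\langle w-w',z-z'\rangle\ge0$ for all $(z,w),(z',w')\in\operatorname{gph}F_i$.

One may take $K_0=K$. Put $F(x)=\{A:A_i\in F_i(x)\text{ for all }i\}$. Let $R\ge1$ be any number such that $RB$ contains $K_0$ and all values of the $F_i$.

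**Definition 2.1.** For $E\subseteq\mathbb R^m$, let $\operatorname{WMax}E=\{w\in E:(w+\operatorname{int}C)\cap E=\emptyset\}$.

**Definition 2.2.** Let $K'\subseteq K_0$ be nonempty, compact and convex, and let $H:K_0\to\mathbb R^{m\times n}$ be continuous. We call such a pair $(H,K')$ *admissible*. The set $\operatorname{Sol}(F+H,K')$ consists of all $x\in K'$ for which some $A\in F(x)+H(x)$ satisfies
$$A(x-z)\notin\operatorname{int}C\qquad\text{for all }z\in K'.$$
For a constant matrix $Q$ we write $S(Q)=\operatorname{Sol}(F+Q,K)$.

By separation, the condition on $A$ holds if and only if some $\xi\in\Delta$ satisfies
$$\langle A^\top\xi,x-z\rangle\le0\qquad\text{for all }z\in K'.\tag{2.1}$$
For each fixed $\xi$, this scalar problem has a solution by Kakutani's theorem. Thus all the solution sets above are nonempty and compact.

**Definition 2.3.** [1, 6] For $x\in K$ and $u\in\mathbb R^n$, put
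$$\psi_0(x,u)=\max_{z\in K}\langle u,z-x\rangle,\qquad \psi_i(x,u)=\max_{(z,w)\in\operatorname{gph}F_i}\langle w-u,x-z\rangle\quad(1\le i\le m).$$

These functions are nonnegative, and $\psi_i(x,u)=0$ if $u\in F_i(x)$. Testing at $z=(x+x')/2$ and adding gives
$$\langle u-u',x-x'\rangle\ge-2\psi_i(x,u)-2\psi_i(x',u')\qquad(0\le i\le m).\tag{2.2}$$

We use three classical facts of convex geometry [18].

- If $o$ is the centroid of a bounded convex set $\Pi\subset\mathbb R^n$ within its affine hull, then $o-\frac1{2n}(\Pi-o)\subseteq\Pi$.
- A compact symmetric convex set $E\subset\mathbb R^d$ satisfies $E\subseteq JB\subseteq\sqrt d\,E$ for some linear map $J$ (John).
- A symmetric convex body and its polar satisfy $\operatorname{vol}(E)\operatorname{vol}(E^\circ)\le\operatorname{vol}(B)^2$ (Blaschke–Santaló).

Given $0<\rho\le1$, let $N(E)$ be the least number of balls of radius $\rho$ that cover $E\subset\mathbb R^a$. It is comparable to $\rho^{-a}\operatorname{vol}(E+\rho B)$. A linear map of bounded norm increases it by at most a bounded factor.

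**Lemma 2.4.** *(i) Let $E\subset\mathbb R^a\times\mathbb R^b$ be bounded, symmetric and convex. Let $E_1$ be its projection to $\mathbb R^a$, and let $E_2=\{w:(u,w)\in E\text{ for some }|u|\le\rho\}$. Then $N(E)$ and $N(E_1)N(E_2)$ are comparable, with constants depending only on $a,b$.*

*(ii) Let $E,E'\subseteq tB\subset\mathbb R^k$ be symmetric and convex, with $|\langle u,w\rangle|\le t\rho$ on $E\times E'$. Then $N(E)N(E')\le c(k,t)\rho^{-k}$.*

*Proof.* (i) The points of $E$ above one ball of radius $\rho$ have their second coordinates in a translate of $2E_2$. This gives the upper bound. Conversely, lift a $4\rho$-separated subset of $E_1$ to $E$, and lift a $\rho$-separated subset of $E_2$ to points of $E$ with $|u|\le\rho$. The pairwise sums are $\rho$-separated points of $2E$.

(ii) We have $E'+\rho B\subseteq(3t+1)\rho\,(E+\rho B)^\circ$. Hence the product of the volumes of these two neighbourhoods is at most $c\rho^k$. □

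The next lemma is the standard tool behind Yomdin's estimates [21].

**Lemma 2.5.** *Let $\Sigma\subseteq[-1,1]^a$ be defined by at most $a'$ polynomial equations and inequalities of degree at most $a'$. For $t\in\Sigma$, let $L_t$ be the common kernel of the differentials of the equations at $t$. For a coordinate projection $\operatorname{pr}:\mathbb R^a\to\mathbb R^b$,*
$$\operatorname{vol}(\operatorname{pr}\Sigma)\le c(a,a')\sup_{t\in\Sigma}\operatorname{vol}\big(\operatorname{pr}(L_t\cap B)\big).$$

*Proof.* Regard the coefficients as parameters and apply semialgebraic choice [4]. We obtain a set $\Sigma'\subseteq\Sigma$, belonging to one of finitely many fixed semialgebraic families, which projects bijectively onto $\operatorname{pr}\Sigma$. Thus $\dim\Sigma'\le b$. Uniform finiteness and the Cauchy–Crofton formula bound its $b$-dimensional Hausdorff measure by $c(a,a')$.

Outside a set of smaller dimension, $\Sigma'$ is a $C^1$ manifold of dimension $b$ whose tangent space at $t$ lies in $L_t$. The Jacobian of $\operatorname{pr}$ on that space is at most $c\operatorname{vol}(\operatorname{pr}(L_t\cap B))$. Apply the area formula. □

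## 3. Measure Properties of a Class of Degenerate Perturbations

Fix $0<\delta\le\eta\le1$ with $\delta\le1/2$, and put
$$\varepsilon=\delta\eta,\qquad\rho=\sqrt\varepsilon,\qquad\kappa=\delta/\eta,\qquad k=m-1.$$
Then $\varepsilon\le\delta\le\rho\le\eta$ and $\kappa\le1$. For $Z=(x,y_0,\dots,y_m)\in(\mathbb R^n)^{m+2}$, we denote the components by $x(Z)$ and $y_i(Z)$. For $\xi\in\mathbb R^m$, we always set $\xi_0=1$ and
$$T_\xi Z=\sum_{i=0}^m\xi_iy_i(Z),\qquad\pi_\xi Z=x(Z)+T_\xi Z.$$

**Definition 3.1.** Let $c_0\ge1$. A matrix $Q$ is *$(\delta,\eta,c_0)$-degenerate* if there are $\xi\in\Delta$, $Z=(x,y_0,\dots,y_m)$ and $\hat Z=(\hat x,\hat y_0,\dots,\hat y_m)$, with $x,\hat x\in K$ and $|y_i|,|\hat y_i|\le c_0$, such that:

- **(D1)** $\xi_i\psi_i(x,y_i)\le c_0\varepsilon$ and $\xi_i\psi_i(\hat x,\hat y_i)\le c_0\varepsilon$ for $0\le i\le m$;
- **(D2)** $|T_\xi Z+Q^\top\xi|\le c_0\delta$ and $|T_\xi\hat Z+Q^\top\xi|\le c_0\delta$;
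- **(D3)** $v=\hat x-x$ satisfies $\eta/2\le|v|\le c_0\eta$ and $\xi_i|\langle y_i+Q_i,v\rangle|\le c_0\varepsilon$ for $1\le i\le m$.

We call $(\xi,Z,\hat Z)$ a *witness* for $Q$.

In this section $\|Q\|\le R$. The letter $c$ and the symbol $O(\cdot)$ denote constants depending only on $m,n,R,c_0$ and the parameters $t,\gamma$ below.

We first normalize a witness. Relabel the criteria so that $\xi_m$ is the largest weight. Divide $\xi_1,\dots,\xi_m,y_0,\hat y_0$ by $\xi_m\ge1/m$. Then raise to $\varepsilon$ each weight smaller than $\varepsilon$. Since the data are bounded and $\psi_0(x,\cdot)$ is positively homogeneous, (D1)–(D3) persist with a larger constant $c_0'$. Now $\xi$ lies in a box
$$\Xi=\{\xi:\ \xi_m=1,\ \tau_i\le\xi_i\le2\tau_i\ (1\le i\le k)\},$$
where the $\tau_i\in[\varepsilon/2,1]$ are powers of two. There are at most $c\log^k(1/\varepsilon)$ choices of labelling and box. Fix one, put $\tau_0=\tau_m=1$, and let
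$$\mathcal G=\{Z:\ x\in K,\ |y_i|\le c_0',\ \tau_i\psi_i(x,y_i)\le c_0'\varepsilon\ (0\le i\le m)\}.$$

For $\xi\in\Xi$ and $U\in(\mathbb R^n)^{m+2}$, define
$$q_\xi(U)=\tfrac\kappa2|x(U)|^2+\langle x(U),T_\xi U\rangle,\qquad b(U)=\varepsilon+\kappa|x(U)|^2+\sum_{i=0}^m\tau_i|\langle x(U),y_i(U)\rangle|.$$
By (2.2), each $\xi_i\langle x(U),y_i(U)\rangle$ is at least $-c\varepsilon$ on $\mathcal G-\mathcal G$. Using this and $\kappa\le1$, we obtain
$$q_\xi(U)\le\tfrac12|\pi_\xi U|^2\ \text{ and }\ |q_\xi(U)|\le2b(U)\ \text{ for all }U,\qquad b\le2q_\xi+c\varepsilon\ \text{ on }\mathcal G-\mathcal G.\tag{3.1}$$

Call a nonempty set $D\subseteq\mathcal G$ *$t$-flat* if $b\le t\varepsilon$ on $D-D$. By (D2), (D3) and (3.1), the two points of a normalized witness form a $c$-flat set. We measure the size of $D$ by
$$V_\xi(D)=\operatorname{vol}(\pi_\xi\operatorname{conv}D+\rho B),\qquad V(D)=\sup_{\xi\in\Xi}V_\xi(D).$$

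Let $q$ be a quadratic form, and let $\mu,\mu'$ be finitely supported probability measures with barycentres $\bar\mu,\bar\mu'$. Write $q[\mu,\mu']=\iint q(Z-Z')\,d\mu\,d\mu'$. Expansion gives
$$q[\mu,\mu']=q(\bar\mu-\bar\mu')+\tfrac12q[\mu,\mu]+\tfrac12q[\mu',\mu'].\tag{3.2}$$

Two lemmas prepare the measure estimate.

**Lemma 3.2.** *Let $t\ge1$ and $\gamma>0$. There is a finite family $\mathcal D$ of $c$-flat sets such that every $t$-flat set is contained in a member of $\mathcal D$, and*
$$\sum_{D\in\mathcal D}V(D)\le c\varepsilon^{-\gamma}.$$

*Proof. Step 1: merging flat sets.* Fix $\xi\in\Xi$ and $s\ge1$. Suppose that each of $\mu,\mu'$ is carried by an $s$-flat set and that $|\pi_\xi(\bar\mu-\bar\mu')|\le2\rho$. Since $b\ge0$, (3.1) and (3.2) give
$$\mu(\{Z\})\,\mu'(\{Z'\})\,b(Z-Z')\le cs\varepsilon\qquad(Z,Z'\in\mathcal G).\tag{3.3}$$

For an $s$-flat set $D$, let $\Pi=\pi_\xi\operatorname{conv}D$ have centroid $o$. Put $\Pi^*=o+\frac1{2n}(\Pi-o)$, and call $\Pi^*+\rho B$ the *$\xi$-core* of $D$. Its volume is at least $(2n)^{-n}V_\xi(D)$. For $Z\in D$,
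$$o=\tfrac1{2n+1}\pi_\xi Z+\tfrac{2n}{2n+1}\Big(o-\tfrac1{2n}(\pi_\xi Z-o)\Big).$$
Hence every point of $\Pi^*$ equals $\pi_\xi\bar\mu$ for a measure $\mu$ on $D$ that gives mass at least $\theta=1/(4n+2)$ to a prescribed $Z\in D$. By (3.3), if the cores of two $s$-flat sets $D,D'$ meet, then $D\cup D'$ is $cs$-flat.

Let $D^+$ be the union of all $s$-flat sets whose cores meet that of $D$. We claim that $D^+$ is $c_*s$-flat, with $c_*\ge1$ independent of $s$.

Let $Z'\in D'$ for one such set $D'$. Choose $\mu'$ on $D'$ with $\mu'(\{Z'\})\ge\theta$ and $|\pi_\xi\bar\mu'-u|\le2\rho$ for some $u\in\Pi^*$. The reflected point $2o-u$ lies in $\Pi$, so it equals $\pi_\xi\bar\mu$ for some $\mu$ on $D$. The measure $(\mu+\mu')/2$ is carried by a $cs$-flat set and gives mass at least $\theta/2$ to $Z'$. Its barycentre projects to within $\rho$ of $o$. Applying (3.3) to the measures obtained from any two points of $D^+$ proves the claim.

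*Step 2: finitely many weights suffice.* Let $\Xi_0\subseteq\Xi$ be the grid with $n+1$ equally spaced values in each free coordinate. The volume of a convex body is comparable to that of its largest inscribed simplex. Fix $Z_j\in\operatorname{conv}D$ and $u_j\in B$ for $0\le j\le n$. The signed volume of the simplex with vertices $\pi_\xi Z_j+\rho u_j$ is a polynomial in $\xi$ of degree at most $n$. Lagrange interpolation therefore gives
$$V(D)\le c\max_{\xi\in\Xi_0}V_\xi(D).\tag{3.4}$$

*Step 3: selection.* Put $t_j=c_*^jt$. Call $D$ *$j$-stable* if it is $t_j$-flat and every $t_{j+1}$-flat set $D'\supseteq D$ satisfies $V(D')\le\varepsilon^{-\gamma}V(D)$. We always have $\varepsilon^{n/2}/c\le V\le c$. Repeated enlargement thus places every $t$-flat set in a $j$-stable set with $j\le c$.

Sort these stable sets by $j$ and by a weight $\xi\in\Xi_0$ attaining the maximum in (3.4). There are at most $c$ classes. In each class choose a maximal family with pairwise disjoint $\xi$-cores. The cores contain balls of radius $\rho$ and lie in a fixed bounded set. So the family is finite, and by (3.4) it satisfies $\sum V(D)\le c$.

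Every set in the class lies in $D^+$ for some chosen $D$. Moreover, $D^+$ is $t_{j+1}$-flat, so $V(D^+)\le\varepsilon^{-\gamma}V(D)$. These sets $D^+$ form the required family. □

**Lemma 3.3.** *Let $D$ be $t$-flat. The matrices $Q$ with $\|Q\|\le R$ that have a normalized witness in $\Xi\times D\times D$ form a set of measure at most $c\,\delta\eta^{-m}V(D)$.*

*Proof. Step 1: an enclosing ellipsoid.* Apply John's theorem to the closure of $\operatorname{conv}D-\operatorname{conv}D$, obtaining $\mathcal E=JB$. Apply (3.2) to each quadratic form occurring in $b$, and then polarize. For $U,U'\in\mathcal E$ and $0\le i\le m$, we get
$$|U|\le c,\qquad|x(U)|\le c\eta,\qquad\tau_i\big|\langle x(U),y_i(U')\rangle+\langle x(U'),y_i(U)\rangle\big|\le c\varepsilon.\tag{3.5}$$
In particular, for $\xi\in\Xi$,
$$\langle x(U),T_\xi U'\rangle=-\langle x(U'),T_\xi U\rangle+O(\varepsilon).\tag{3.6}$$
It follows that $|x(U)|^2+|T_\xi U|^2\le|\pi_\xi U|^2+c\rho^2$ on $2\mathcal E$. Also $\operatorname{vol}(\pi_\xi\mathcal E+\rho B)\le cV(D)$. Hence the set $\mathcal E_\xi=\{(T_\xi U,x(U)):U\in\mathcal E\}$ satisfies
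$$N(\mathcal E_\xi)\le c\rho^{-n}V(D).\tag{3.7}$$

*Step 2: linearization.* Fix $Z^*\in D$. For each $Q$ under consideration there are $\xi\in\Xi$, $Z\in Z^*+\mathcal E$ and $U=\hat Z-Z\in\mathcal E$ with $|x(U)|\ge\eta/2$ and
$$T_\xi Z+Q^\top\xi=r,\qquad T_\xi U=r',\qquad\langle y_i(Z)+Q_i,x(U)\rangle=s_i\quad(1\le i\le k),\tag{3.8}$$
where $|r|,|r'|\le c\delta$ and $|s_i|\le c\varepsilon/\tau_i$. Parametrize the range of each variable, including $r,r',s_i$, affinely by unit balls or intervals. The resulting system has the form required by Lemma 2.5.

Fix a solution of this system, and put $v=x(U)$ and $A_i=y_i(Z)+Q_i$. By Lemma 2.5, it suffices to bound by $c\delta\eta^{-m}V(D)$ the volume of the matrices $\dot Q$, with $\|\dot Q\|\le R$, for which there are $\dot Z,\dot U\in\mathcal E$ and $|\dot\xi_i|\le\tau_i$ satisfying
$$\Big|T_\xi\dot Z+\sum_{i=1}^k\dot\xi_iA_i+\dot Q^\top\xi\Big|\le c\delta,\tag{3.9}$$
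$$\Big|T_\xi\dot U+\sum_{i=1}^k\dot\xi_iy_i(U)\Big|\le c\delta,\tag{3.10}$$
$$\big|\langle y_i(\dot Z)+\dot Q_i,v\rangle+\langle A_i,x(\dot U)\rangle\big|\le c\varepsilon/\tau_i\qquad(1\le i\le k).\tag{3.11}$$

By (3.5), (3.6) and (3.8), we have $\langle T_\xi\dot Z,v\rangle=O(\varepsilon)$ and $\dot\xi_i\langle A_i,v\rangle=O(\varepsilon)$. Thus (3.9) gives
$$\big|\langle\dot Q^\top\xi,v/|v|\rangle\big|\le c\delta.\tag{3.12}$$

Write $u^\perp$ for the component of $u$ orthogonal to $v$, and set
$$h_i=-\langle\dot Q_i,v\rangle-\langle A_i,x(\dot U)^\perp\rangle\qquad(1\le i\le k).$$
Since $|x(\dot U)|\le c|v|$, (3.8) and (3.11) give
$$|h_i-\langle y_i(\dot Z),v\rangle|\le c\varepsilon/\tau_i.\tag{3.13}$$
Consider the symmetric convex sets
$$\mathcal A=\{(\dot\xi,x(\dot U)^\perp):\ |\dot\xi_i|\le\tau_i,\ \dot U\in\mathcal E,\ (3.10)\text{ holds}\},$$
$$\mathcal A'=\{(T_\xi\dot Z,h):\ \dot Z\in\mathcal E,\ (3.13)\text{ holds}\}.$$
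Both lie in $cB$, because $\tau_i\ge\varepsilon/2$. By (3.9) and the definition of $h$, the vector
$$\big((\dot Q^\top\xi)^\perp,\langle\dot Q_1,v\rangle,\dots,\langle\dot Q_k,v\rangle\big)\tag{3.14}$$
lies within $c\rho$ of the image of $\mathcal A\times\mathcal A'$ under a fixed linear map of norm at most $c$. These vectors therefore fill an $(n-1+k)$-dimensional volume of at most
$$c\rho^{\,n-1+k}N(\mathcal A)N(\mathcal A').\tag{3.15}$$

*Step 3: counting.* We use the subscripts of Lemma 2.4(i), and put $M=(\mathcal E_\xi)_2$. Clearly $\mathcal A'_1=(\mathcal E_\xi)_1$. If $|\dot\xi|\le\rho$, then (3.10) gives $|T_\xi\dot U|\le c\rho$. So $\mathcal A_2\subseteq cM^\perp$, where $M^\perp=\{u^\perp:u\in M\}$.

By (3.8), $v\in cM$. Lemma 2.4(i), applied to $M\subset v^\perp\times\mathbb Rv$, gives $N(M^\perp)\le c(\rho/\eta)N(M)$. Applying the same lemma to $\mathcal E_\xi$ and using (3.7), we obtain
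$$N(\mathcal A_2)N(\mathcal A'_1)\le c\,\frac\rho\eta\,N(\mathcal E_\xi)\le c\,\eta^{-1}\rho^{1-n}V(D).\tag{3.16}$$

Now let $\dot\xi\in\mathcal A_1$, with an associated $\dot U$. Let $h\in\mathcal A'_2$, with an associated $\dot Z$ satisfying $|T_\xi\dot Z|\le\rho$. Using (3.13), (3.5), (3.10) and (3.6) in turn,
$$\begin{aligned}\langle\dot\xi,h\rangle&=\sum_i\dot\xi_i\langle y_i(\dot Z),x(U)\rangle+O(\varepsilon)
=-\Big\langle\sum_i\dot\xi_iy_i(U),x(\dot Z)\Big\rangle+O(\varepsilon)\\
&=\langle T_\xi\dot U,x(\dot Z)\rangle+O(\varepsilon)
=-\langle T_\xi\dot Z,x(\dot U)\rangle+O(\varepsilon)=O(\rho).\end{aligned}$$
Lemma 2.4(ii) yields $N(\mathcal A_1)N(\mathcal A'_2)\le c\rho^{-k}$. Together with (3.16) and Lemma 2.4(i), this bounds (3.15) by $cV(D)/\eta$.

Finally, since $\xi_m=1$, the change of variables $\dot Q\mapsto(\dot Q_1,\dots,\dot Q_k,\dot Q^\top\xi)$ preserves volume. The components $\dot Q_i^\perp$ are bounded, and (3.12) contributes a factor $c\delta$. Replacing $v$ by $v/|v|$ in (3.14) contributes at most $c\eta^{-k}$. The total volume is at most $c\delta\eta^{-k-1}V(D)$. □

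We can now bound the whole degenerate set.

**Theorem 3.4.** *Assume (A), and let $\gamma>0$. Then*
$$\operatorname{vol}\{Q:\ \|Q\|\le R,\ Q\text{ is }(\delta,\eta,c_0)\text{-degenerate}\}\le c\,\delta^{1-\gamma}\eta^{-m},$$
*where $c$ depends only on $m,n,R,c_0,\gamma$.*

*Proof.* For each labelling and box, apply Lemma 3.2 with exponent $\gamma/4$. Both points of any witness lie in a single member of $\mathcal D$. Summing Lemma 3.3 over these members and over the boxes gives the bound
$$c\,\delta\eta^{-m}\varepsilon^{-\gamma/4}\log^k(1/\varepsilon).$$
Since $\varepsilon\ge\delta^2$, the assertion follows. □

**Remark 3.5.** For constant $F$, Theorem 3.4 is a quantitative counterpart of the theorems in [5, 22]. For general monotone operators, the forms $\langle x(U),y_i(U')\rangle$ can be large on a flat set and can differ between criteria. They are only approximately skew-symmetric, as in (3.5). Step 3 of Lemma 3.3 shows that the extra variation they create is offset by a restriction on the weights.

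## 4. Sensitivity Properties of Monotone Weak Vector Variational Inequalities

We use the gap function of [2, 20], taking a union when $F$ is set-valued.

**Definition 4.1.** For $x\in K$, let
$$W_Q(x)=\bigcup_{A\in F(x)+Q}\operatorname{WMax}\big(A(x-K)\big).$$

Thus $0\in W_Q(x)$ if and only if $x\in S(Q)$. If $w\in W_Q(x)$, separation gives $y\in F(x)$ and $\xi\in\Delta$ with
$$\langle(y+Q)^\top\xi,x-z\rangle\le|w|\qquad\text{for all }z\in K.\tag{4.1}$$

Keep $\delta,\eta,\varepsilon,\kappa$ as in Section 3. On $P=K\times\{y\in\mathbb R^{m\times n}:\|y\|\le R\}\times\Delta$, define the nonnegative function
$$\Theta_Q(x,y,\xi)=\sum_{i=1}^m\xi_i\psi_i(x,y_i)+\max_{z\in K}\big\{\langle(y+Q)^\top\xi,x-z\rangle-\kappa|x-z|^2\big\}.\tag{4.2}$$
For a nondegenerate $Q$, this regularized gap can be decreased continuously in the perturbation.

**Lemma 4.2.** *Given $c_1,c_2\ge1$, there is $c_0=c_0(m,n,R,c_1,c_2)$ with the following property. Let $c_1\delta\le1$ and $\|Q\|\le R$, and suppose that $Q$ is not $(\delta,\eta,c_0)$-degenerate. Put $\mathcal Q=\{Q':\|Q'-Q\|\le c_1\delta\}$. Let $p^0=(x^0,y^0,\xi^0)\in P$ satisfy $\Theta_{Q'}(p^0)\le c_2\varepsilon$ for all $Q'\in\mathcal Q$.*

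*Then there is a continuous map $Q'\mapsto(x,y,\xi)$ from $\mathcal Q$ to $P$ such that*
$$\Theta_{Q'}(x,y,\xi)\le\varepsilon,\qquad|x-x^0|\le c_2\eta.$$

*Proof.* For $\omega=(z_0,(z_i,w_i)_{i=1}^m)\in K\times\prod_i\operatorname{gph}F_i$, put
$$\ell_\omega(x,y,\xi)=\sum_{i=1}^m\xi_i\big[\langle w_i-y_i,x-z_i\rangle+\langle y_i+Q'_i,x-z_0\rangle\big]-\kappa|x-z_0|^2.$$
Then $\Theta_{Q'}=\max_\omega\ell_\omega$ on $P$. The terms $\langle y_i,x\rangle$ cancel, so $\ell_\omega$ is a quadratic polynomial with bounded coefficients. Choose $\lambda>0$ so that all the functions $\ell_\omega+\lambda|\cdot|^2$ are strongly convex. Define
$$p^{j+1}=\operatorname*{argmin}_{p=(x,y,\xi)\in P}\big\{\Theta_{Q'}(p)+\delta|x-x^j|+\lambda|p-p^j|^2\big\}.$$
The minimizers are unique, so each $p^j$ depends continuously on $Q'$. The values $\Theta_{Q'}(p^j)$ are nonincreasing, and
$$\sum_j\big(\delta|x^{j+1}-x^j|+\lambda|p^{j+1}-p^j|^2\big)\le c_2\varepsilon.$$
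In particular $|x^j-x^0|\le c_2\eta$. We can choose $l$, independent of $Q'$, so large that some $j<l$ satisfies $2\lambda|p^{j+1}-p^j|\operatorname{diam}P\le\varepsilon/8$.

Write $p=p^{j+1}=(x,y,\xi)$ and $\Theta=\Theta_{Q'}(p)$. It suffices to show that $\Theta\le\varepsilon$, for then $p^l$ is the required map. Suppose that $\Theta>\varepsilon$. We construct a witness for $Q$.

*The first point.* Let $\hat x$ be the unique maximizer in (4.2). Put $v=\hat x-x$ and $y_0=-(y+Q')^\top\xi-2\kappa v$. Optimality gives $\langle y_0,z-\hat x\rangle\le0$ on $K$, so $\psi_0(x,y_0)=\langle y_0,v\rangle$. Consequently
$$\sum_{i=0}^m\xi_i\psi_i(x,y_i)+\kappa|v|^2=\Theta\le c_2\varepsilon.\tag{4.3}$$
This gives $|v|\le c\eta$, and also (D1) and (D2) for $Z=(x,y_0,\dots,y_m)$.

*Stationarity.* Apply the subdifferential formula for a maximum of smooth convex functions to the problem defining $p$. There are a finitely supported probability measure $\mu$ on the indices $\omega$ active at $p$, and a vector $|r|\le\delta$, such that
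$$\int\langle\nabla\ell_\omega(p),p'-p\rangle\,d\mu+\langle r,x'-x\rangle\ge-\varepsilon/8\qquad\text{for all }p'=(x',y',\xi')\in P.\tag{4.4}$$
Every active index has $z_0=\hat x$ and $\xi_i\langle w_i-y_i,x-z_i\rangle=\xi_i\psi_i(x,y_i)$. Define the affine functions
$$g_i(x',y')=\int\langle w_i-y'_i,x'-z_i\rangle\,d\mu+\langle y'_i+Q'_i,x'-\hat x\rangle\qquad(1\le i\le m).$$
Then $\sum_i\xi_ig_i(x,y)=\Theta+\kappa|v|^2$.

Varying only $\xi$ in (4.4) shows that every $g_i(x,y)$ is at least $\Theta-\varepsilon/8>0$. Hence
$$0\le\xi_i\psi_i(x,y_i)-\xi_i\langle y_i+Q'_i,v\rangle=\xi_ig_i(x,y)\le2c_2\varepsilon.$$
By (4.3) and $\|Q'-Q\|\le c_1\delta$, we obtain $\xi_i|\langle y_i+Q_i,v\rangle|\le c\varepsilon$.

Varying only $(x,y)$ in (4.4), and writing $r'=r+2\kappa v$, gives
$$\sum_{i=1}^m\xi_ig_i(x',y')+\langle r',x'-x\rangle\ge\Theta+\kappa|v|^2-\varepsilon/8.\tag{4.5}$$

*The second point.* Put $\hat y_i=\int w_i\,d\mu$. Choose $(z_i',y_i')\in\operatorname{gph}F_i$ attaining $\psi_i(\hat x,\hat y_i)$. Monotonicity gives
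$$g_i(\hat x,y')\le\langle\hat y_i-y_i',\hat x-z_i'\rangle=-\psi_i(\hat x,\hat y_i).$$
Substituting $(\hat x,y')$ in (4.5), we find
$$\Theta+\sum_{i=1}^m\xi_i\psi_i(\hat x,\hat y_i)\le\delta|v|+\kappa|v|^2+\varepsilon/8\le c\varepsilon.$$
Since $\Theta>\varepsilon$, this forces $|v|\ge\eta/2$, which completes (D3). It also gives (D1) at $\hat x$ for $i\ge1$.

By monotonicity again, for $z\in K$,
$$\int\langle w_i-\hat y_i,z-z_i\rangle\,d\mu=-\tfrac12\iint\langle w_i-\tilde w_i,z_i-\tilde z_i\rangle\,d\mu(\omega)\,d\mu(\tilde\omega)\le0.$$
Put $\hat y_0=-(\hat y+Q')^\top\xi-r'$. Substituting $(z,\hat y)$ in (4.5) yields $\langle\hat y_0,z-\hat x\rangle\le\langle r',v\rangle\le c\varepsilon$. Thus $\psi_0(\hat x,\hat y_0)\le c\varepsilon$. Since $|r'|\le c\delta$, (D2) holds for $\hat Z$ as well.

All the vectors constructed are bounded by $c$. For a sufficiently large $c_0$ we have a witness, a contradiction. □

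This leads to an estimate that is uniform over all data satisfying (A).

**Theorem 4.3.** *Assume (A), and let $0<\gamma<1$. There is $c=c(m,n,R,\gamma)$ such that, for $0<\delta\le\eta\le1$, every $Q$ with $\|Q\|\le R$ outside a set of measure at most $c\,\delta^{1-\gamma}\eta^{-m}$ has the following properties.*

*(a) For every admissible pair with $\|H\|_\infty\le\delta$ and $d_H(K',K)\le\delta\eta$,*
$$d_H\big(\operatorname{Sol}(F+Q+H,K'),S(Q)\big)\le c\eta.$$

*(b) If $x\in K$ and $W_Q(x)$ meets $\delta\eta B$, then $\operatorname{dist}(x,S(Q))\le c\eta$.*

*Proof.* We may assume that $\delta$ is smaller than a fixed constant, since otherwise the exceptional set can be the whole ball. Call the pairs in (a) *small*.

*Step 1: correcting an approximate solution.* Let $(H,K')$ be small, $\|Q'\|\le R+1$ and $\Theta_{Q'}(x,y,\xi)\le\varepsilon$. There is $z\in K'$ such that, for some $w\in F(z)$,
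$$\langle(w+Q')^\top\xi+2\kappa(z-x),z-z'\rangle\le0\qquad\text{for all }z'\in K'.\tag{4.6}$$
Strong monotonicity makes $z$ unique. By compactness and closedness of the graphs, it depends continuously on $(x,\xi,Q')$.

Take $z'$ within $\varepsilon$ of $x$ in (4.6). Then use (4.2) at a point of $K$ within $\varepsilon$ of $z$. This gives
$$2\kappa|z-x|^2\le\langle(w+Q')^\top\xi,x-z\rangle+c\varepsilon\le\Theta_{Q'}(x,y,\xi)+\kappa|z-x|^2+c\varepsilon.$$
Hence $|z-x|\le c_3\eta$, where $c_3$ depends only on $R$. Put $c_1=1+2c_3$, and assume $c_1\delta\le1$.

*Step 2: starting points.* Let $\tilde x$ either solve the problem for some small pair, or satisfy the hypothesis of (b). Choose $x^0\in K$ with $|x^0-\tilde x|\le\varepsilon$. By (2.1) or (4.1), there are $y^0\in F(\tilde x)$ and $\xi^0\in\Delta$ such that
$$\psi_i(x^0,y^0_i)\le2R\varepsilon,\qquad\langle(y^0+Q)^\top\xi^0,x^0-z\rangle\le c\varepsilon+\delta|x^0-z|\quad(z\in K).$$
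Whenever $\|Q'-Q\|\le c_1\delta$, it follows that
$$\Theta_{Q'}(x^0,y^0,\xi^0)\le c\varepsilon+\max_{s\ge0}\{(c_1+1)\delta s-\kappa s^2\}\le c_2\varepsilon,$$
with $c_2$ depending only on $R$. Take $c_0$ from Lemma 4.2, and discard the $(\delta,\eta,c_0)$-degenerate matrices. Theorem 3.4 bounds their measure.

*Step 3: exact solutions.* Let $(H,K')$ be any small pair. Lemma 4.2 and Step 1 give continuous functions $x(Q')$, $\xi(Q')$ and $z(Q')$ on $\mathcal Q$. With $\mathbf 1=(1,\dots,1)^\top$, the map
$$Q'\longmapsto Q+H(z)-2\kappa\,\mathbf 1(z-x)^\top$$
sends $\mathcal Q$ into itself, by the choice of $c_1$. Brouwer's theorem provides a fixed point. At that point (4.6) reads
$$\langle(w+Q+H(z))^\top\xi,z-z'\rangle\le0\qquad\text{for all }z'\in K'.$$
So $z\in\operatorname{Sol}(F+Q+H,K')$ and $|z-\tilde x|\le(1+c_2+c_3)\eta$.

The pair $(0,K)$ is small. Using it in Step 3 gives (b) and one half of (a). Using it in Step 2 gives the other half. □

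The main result of the paper follows.

**Theorem 4.4.** *Assume (A). For almost every $Q\in\mathbb R^{m\times n}$, and all $0<\alpha<1/m$ and $0<\beta<1/(m+1)$, there is $L<\infty$ such that*
$$d_H\big(\operatorname{Sol}(F+Q+H,K'),S(Q)\big)\le L\big(\|H\|_\infty^\alpha+d_H(K',K)^\beta\big)\tag{4.7}$$
*for every admissible pair $(H,K')$, and*
$$\operatorname{dist}(x,S(Q))\le L\operatorname{dist}(0,W_Q(x))^\beta\qquad\text{for all }x\in K.\tag{4.8}$$

*Proof.* Fix $0<a<1/m$ and $0<\gamma<1-ma$. Apply Theorem 4.3 with $\delta_j=2^{-j}$ and $\eta_j=\delta_j^a$. The exceptional measures are summable. By the Borel–Cantelli lemma, almost every $Q$ with $\|Q\|\le R$ satisfies (a) and (b) for all large $j$.

Put $s=\max\{\|H\|_\infty,d_H(K',K)^{1/(1+a)}\}$. If $s>0$ is small, choose $j$ with $s\le\delta_j<2s$. Then (a) bounds the left side of (4.7) by $cs^a$. For the remaining $s>0$, the same bound holds with a larger constant, because $K_0$ is bounded.

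This proves (4.7) with exponents $a$ and $a/(1+a)$. In the same way, (b) gives (4.8) with exponent $a/(1+a)$. Smaller exponents follow from boundedness. Finally, let $a\uparrow1/m$ and $R\to\infty$ along sequences. □

**Remark 4.5.** Unlike the estimates in [11, 19], Theorem 4.4 requires no strong monotonicity, and the perturbed operator need not be monotone at all. The null set cannot be omitted, as $F=0$ and $Q=0$ show when $K$ is a ball.

Monotonicity of the base operator cannot be omitted either. Take $m=1$, $K=[0,1]^2$ and $F(x)=\zeta(x_1)$, where $\zeta$ parametrizes a Jordan arc of positive area. For $Q=-\zeta(s)$ with $0<s<1$, the point $(s,1/2)$ is a solution. Arbitrarily close to $Q$ there are matrices $Q'$ with $-Q'$ off the arc, and these have no solutions in the interior of $K$.

Theorem 4.4 applies to every finite convex multiobjective program on a compact convex set.

**Corollary 4.6.** *Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex, and let $K$ be nonempty, compact and convex. Denote by $E(Q,K)$ the set of weakly efficient minimizers of $(f_i(x)+\langle Q_i,x\rangle)_{i=1}^m$ on $K$. For almost every $Q$ and all $\alpha,\beta$ as in Theorem 4.4, there is $L$ such that*
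$$d_H\big(E(Q',K'),E(Q,K)\big)\le L\big(\|Q'-Q\|^\alpha+d_H(K',K)^\beta\big)$$
*for all $Q'$ and all nonempty compact convex $K'\subseteq K+B$.*

*Proof.* Take $K_0=K+B$ and $F_i=\partial f_i$. Weighted-sum scalarization and the subdifferential sum rule identify $E(Q',K')$ with $\operatorname{Sol}(F+Q',K')$. □

We finish by showing that the thresholds are exact.

**Theorem 4.7.** *Let $n>m\ge2$ and $F=0$. There are a compact convex set $K=K_0\subset\mathbb R^n$ and a nonempty open set $\mathcal O\subset\mathbb R^{m\times n}$ such that, for almost every $Q\in\mathcal O$ and every $L$:*

*(i) if $\alpha>1/m$, then (4.7) fails with $K'=K$ and some constant $H$;*

*(ii) if $\beta>1/(m+1)$, then (4.7) fails with $H=0$ and some $K'$;*

*(iii) if $\beta>1/(m+1)$, then (4.8) fails.*

*Proof.* It suffices to take $n=m+1$, since for larger $n$ we can use $K\times\{0\}$. Define
$$\chi(s)=s+\sum_{j\ge1}j^{-2}2^{-j}\lfloor2^js\rfloor,\qquad g(p)=\sum_{l=1}^m\int_0^{p_l}\chi(s)\,ds\quad(p\in\mathbb R^m).$$
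The function $g$ is finite and strongly convex. Its conjugate $f=g^*$ is therefore coercive, convex and $C^1$, and $\nabla f(u)=p$ if and only if $u\in\partial g(p)$. Put
$$K=\{(u,t):f(u)\le t\le t^*\},\qquad t^*=1+\max\{f(u):u\in\partial g([0,1]^m)\}.$$

Let $\mathcal O$ consist of the matrices with rows $\lambda_i(-p^i,1)$, where $1<\lambda_i<2$ and $p^i\in(0,1)^m$. Write $\Sigma=\operatorname{conv}\{p^1,\dots,p^m\}$. The vectors $Q^\top\xi$ are positive multiples of the vectors $(-p,1)$ with $p\in\Sigma$, and every such $p$ occurs. By (2.1),
$$S(Q)=\{(u,f(u)):\nabla f(u)\in\Sigma\}.\tag{4.9}$$

Let $\Lambda_j=2^{-j}(2\mathbb Z+1)^m$. For $a\in\Lambda_j$, the set $\partial g(a)$ is a cube of side at least $j^{-2}2^{-j}$. On $(a_m-2^{-j},a_m+2^{-j})$, the terms of index less than $j$ in $\chi$ are constant. Hence the oscillation of $\chi$ there is at most $7\cdot2^{-j}$.

*Approximation by lattice points.* For almost every $Q\in\mathcal O$, the set $\Sigma$ misses all the $\Lambda_j$ and is a nondegenerate simplex in a hyperplane
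$$p_m=\langle e,(p_1,\dots,p_{m-1})\rangle+e_0.$$
The map $Q\mapsto(e,e_0)$ is a submersion where it is defined, so preimages of null sets are null.

Fix a ball $B'\subset\mathbb R^{m-1}$ with rational centre and radius. Let $(e,e_0)$ be uniformly distributed in any cube of side $2$. Consider the variables
$$\langle e,\nu\rangle+2^je_0\pmod2,\qquad\nu\in(2\mathbb Z+1)^{m-1}\cap2^jB'.$$
The difference of two of them is uniform modulo $2$ and depends only on $e$. Each of them is uniform conditionally on $e$. They are therefore uniform and pairwise independent.

For large $j$ there are at least $2^{j(m-1)}/c$ of them. By Chebyshev's inequality, the probability that none lies within $j^22^{-j(m-1)}$ of $1$ is $O(j^{-2})$. Apply the Borel–Cantelli lemma to all rational balls. Then choose one whose closure lies in the interior of the projection of $\Sigma$.

For almost every $Q$ and all large $j$, we obtain $a\in\Lambda_j\cap(0,1)^m$ and $p\in\Sigma$ that differ only in the last coordinate and satisfy
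$$|a-p|\le j^22^{-jm}.\tag{4.10}$$
The barycentric coordinates of $p$ in $\Sigma$ are bounded below by a positive constant independent of $j$.

*Failure of the estimates.* Let $u_j$ be the centre of $\partial g(a)$, and put $x_j=(u_j,f(u_j))$. Since $a\notin\Sigma$, (4.9) gives
$$\operatorname{dist}(x_j,S(Q))\ge\tfrac12j^{-2}2^{-j}.\tag{4.11}$$
Translating all the $p^i$ by $a-p$ produces a matrix $Q_j$ with $x_j\in S(Q_j)$ and $\|Q_j-Q\|\le2j^22^{-jm}$. This proves (i).

Next, (4.10) and the oscillation bound give
$$\varepsilon_j:=\max_{z\in K}\langle(-p,1),x_j-z\rangle=g(p)-g(a)-\langle u_j,p-a\rangle\le7j^22^{-j(m+1)}.$$
Put $K_j=\{z\in K:\langle(-p,1),z-x_j\rangle\ge0\}$. Then $x_j\in\operatorname{Sol}(Q,K_j)$. The point $z^*=x_j+(0,1)$ lies in $K$, and $(z+\varepsilon_jz^*)/(1+\varepsilon_j)\in K_j$ for every $z\in K$. Thus $d_H(K_j,K)\le c\varepsilon_j$, and (4.11) proves (ii).

Finally, let $w$ maximize $\sum_iw_i$ on the nonempty compact set $Q(x_j-K)\cap C$. Then $w\in W_Q(x_j)$. The weight $\xi\in\Delta$ corresponding to $p$ has coordinates bounded below independently of $j$, and $\langle\xi,w\rangle\le2\varepsilon_j$. Hence $|w|\le c\varepsilon_j$, and (4.11) proves (iii). □

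**Remark 4.8.** Theorems 4.4 and 4.7 determine the critical exponents for all $n>m\ge2$. They leave open the endpoints $\alpha=1/m$ and $\beta=1/(m+1)$, and the best exponents when $n\le m$.
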